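# Makespan Below Twice the Optimum on Unrelated Machines in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We develop a randomized rounding scheme for scheduling $n$ jobs on $m$ unrelated parallel machines. Let $N=n+m$. For arbitrary processing times, it gives an algorithm that

- schedules every job;
- has makespan at most $2-1/(\log N)^{O(1)}$ times the optimum;
- runs in expected quasi-polynomial time.

The best previous ratio for the general problem was $2-1/m$, and to our knowledge quasi-polynomial time was not known to give more. Our gain over 2 is inverse polylogarithmic, not constant. The scheme chooses at random which machines may receive a nearly full-length job, and then assigns the jobs by one bipartite matching.

## 1. Introduction

Rounding a fractional schedule costs each machine up to one additional job. When this job is almost as long as the schedule, the makespan doubles. One remedy is to leave some jobs unscheduled. In this work we keep all of them, and make room for a long job by displacing others.

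We are given $n$ jobs and $m$ machines. Job $j$ has integer size $p_{ij}$ on machine $i$, and the goal is to minimize the largest total size on a machine. Put $N=n+m$, $\lambda=\lceil\log_2N\rceil$ and $\delta=\lambda^{-120}$. Given a target $T$, we either certify that the optimum exceeds $T$, or give each machine a random collection of *slots*. A slot holds one job that is no larger than the slot. The slots have the following properties.

**(P1): Bounded load.** With probability 1, the slots of each machine have total size at most $(2-\delta)(1+2/N^2)T$.

**(P2): All jobs fit.** With probability $1-o(1)$, all jobs can be matched to distinct slots.

The time needed is $N^{O(\log^{13}N)}$ times a polynomial in the input length. This gives a $(2-(\log_2N)^{-121})$-approximation (Theorem 5.9). We have not optimized the exponents.

**(a) Makespan.** Lenstra, Shmoys and Tardos [13] gave a 2-approximation and proved that ratios below $3/2$ are NP-hard. Shchepin and Vakhania [16] obtained $2-1/m$. Improving on 2 is one of the open problems listed by Schuurman and Woeginger [15]. Better bounds are known for special cases such as graph balancing [8] and restricted assignment [18]. In general, even the configuration LP has integrality gap 2 [19].

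**(b) Per-job guarantees.** Our starting point is the weighted dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan [9]. It discards a long job whose last fractional value on a machine is small. The result is ratio $2-\Omega(1)$, with each job scheduled with probability close to $1-1/e$. Davies, Guruswami and Ren [7] schedule a $0.6533$ fraction of the jobs with ratio $3/2$, and point to the range near (all jobs, ratio 2) as difficult. Our closed machines apply a similar discarding rule. We also open a dependent random family of machines, so that no job is lost.

**(c) Barriers.** A $(2-1/\alpha)$-approximation for makespan yields essentially an $\alpha$-approximation for the Santa Claus problem [3]. The best published ratio for that problem in quasi-polynomial time is polylogarithmic [6]. The converse reduction in [3] needs two-valued sizes, so it does not give our result. A recent preprint [2] shows, under a complexity assumption, that an inverse polylogarithmic gain is impossible in polynomial time.

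**(d) The method.** Some machines can accept a nearly full-length job only by displacing other jobs, and these may be nearly full-length elsewhere. An LP describes such chains of displacements, and we open machines along sampled chains. We then verify Hall's condition. A minimal violating set has a short description, so we can take a union bound over all such sets. Each step of a chain displaces more than two units of fractional mass. We deduce that the slots adjacent to a violating set have more spare capacity than the rounding took away from it, a contradiction.

Several tools are borrowed. Slots are due to Shmoys and Tardos [17]. LPs indexed by chains, and their top-down sampling, come from work on max-min allocation [4, 5, 6]. We find the LP solution by round-or-cut, as in [1]. Our union bound is in the spirit of Karger's cut sampling [11] and the encoding method of Kleitman and Winston [12].

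## 2. Slots

### 2.1. Preliminaries

Throughout, $N$ is large and implied constants are absolute. We use the parameters
$$\delta=\lambda^{-120},\quad \eta=\lambda^{-14},\quad \tau=\delta/\eta,\quad \varepsilon=\lambda^4\delta,\quad \Lambda=\lambda^{113},\quad \psi=\lambda^4/\Lambda,$$
$$D=100\lambda,\quad L=\lambda^{12},\quad \rho=0.45 .$$
Thus $\Lambda\delta=\lambda^{-7}$ and $\Lambda\tau=\lambda^{7}$.

Forbid all pairs with $p_{ij}>T$, raise sizes below $2T/N^3$ to that value, and divide by $(1+2/N^2)T$. Sizes now lie in $[N^{-3},1]$. Call a schedule *feasible* if its makespan is at most 1. One exists if the original optimum is at most $T$. Job $j$ is *huge* on $i$ if $p_{ij}>1-\eta$.

Represent a feasible schedule by its indicators $x_{ij}$. If machine $i$ has two jobs larger than $1/3$, mark the smaller one by $x'_{ij}=1$, breaking ties arbitrarily. The variable $x'_{ij}$ is zero unless $1/3<p_{ij}\le1/2$. Then
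$$\sum_i x_{ij}=1,\quad \sum_j p_{ij}x_{ij}\le1,\quad 0\le x'\le x,\quad \sum_jx'_{ij}\le1,\quad \sum_{j:\,p_{ij}>1/3}(x_{ij}-x'_{ij})\le1. \tag{1}$$
Fix a fractional solution of (1), and call it $x$ for short. Write $x_i(S)=\sum_{j\in S}x_{ij}$, and let $\beta_i$ be the $x$-mass of huge jobs on $i$. Define
$$M_i(s)=\sum_{j:\,p_{ij}\ge s}x_{ij},\qquad V_i(b)=\int_0^bM_i=\sum_j\min(p_{ij},b)\,x_{ij},\qquad g(s)=\frac1{3\lambda\max(s,N^{-3})}.$$
We have $\int_0^1g\le1$ and $g\ge1/(3\lambda)$. For $s\ge N^{-3}$ we also have $M_i(s)\le1/s=3\lambda g(s)$. We omit the index $i$ when it is clear.

A *profile* is a nonincreasing, left-continuous function $c:(0,1]\to\mathbb Z_{\ge0}$. It describes slots, $c(s)$ of which have size at least $s$. Their total size, the *length* of the profile, is $\int_0^1c$.

### 2.2. Types of machines

**Loose machines.** If $V_i(1/2)\le1-2\tau$, put $b_i=1/2$. Otherwise, if $V_i(1/3)\le0.8$, put $b_i=1/3$. In these two cases $i$ is *loose*. Its profile is $\lfloor M+\tau g\rfloor+1$ on $(0,b_i]$, is 2 on $(b_i,1/2]$, and is 1 on $(1/2,1]$. In the second case $V(1/2)-V(1/3)>1/6$, so $M(1/3)>1$ and the profile is nonincreasing. Its length is at most $2-\tau$.

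**Tight machines.** Every other machine is *tight*. For a tight machine,
$$\beta\le M(3/4)\le8\tau,\qquad V(3/4)\le1-\beta/5 .$$
Put $d_i=\delta+\beta_i/20\le\tau$ and $A=\lfloor M+\tau+\delta g\rfloor$. Each tight machine gets an *open* profile and a *closed* profile. The open profile equals 1 on $(3/4,1]$. We define it on $(0,3/4]$, and integrals without limits are taken over that interval.

A *plateau of height* $q\in\mathbb Z_{\ge1}$ is an interval $[t,t+\eta^2]\subseteq[\eta,3/4]$ on which $M\ge q-1/2$. Its *plateau profile* is $\lfloor M+\eta^2g/4\rfloor+1$, capped at $q$ for $s>t$. This profile has length at most $2+\eta^2/4-\eta^2/2\le2-\delta$.

- **(T1)** Some plateau has $M(t)\le q-d_i$. Use its profile, and put $t_i=t$.
- **(T2)** The machine is not of type (T1), and $\int A\le1-\delta$. Use the profile $A+1$.

Machines of these two types are *light*. The remaining tight machines are *critical*.

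Consider a critical machine. If $s\ge\eta$, then $A(s)-M(s)\le2\tau$. Since (T1) fails, for each $q$ the points $s\ge\eta$ with $A(s)=q>M(s)+d_i$ lie in an interval of length $\eta^2$. There are at most $2/\eta$ values of $q$. The points $s<\eta$ contribute at most $2\delta$ to $\int(A-M)_+$. Hence $\int(A-M)_+\le d_i+6\delta$. Combining this with $\int A>1-\delta$ and $\int M\le1-\beta/5$ gives
$$\beta\le54\delta,\qquad \int(A-M)_+\le10\delta,\qquad \int(M-A)_+\le11\delta. \tag{2}$$
Since $V(1/3)>2.3/3+1/30$, some $t_0\in[N^{-3},1/3]$ has $M(t_0)\ge\max\{2.3,\,g(t_0)/30\}$. In particular $1/t_0\le90\lambda M(t_0)$.

- **(T3)** Suppose $t_0\ge5\eta$. By (2), $M\le A+44\delta/t_0$ on at least half of $(t_0/2,t_0]$. On that set $3\le A\le M+1/2$, so $A$ takes at most $2/t_0$ values. One value $q$ is taken on a set of measure at least $t_0^2/8>\eta^2$. This gives a plateau of height $q$ inside $(t_0/2,t_0]$, whose left end $t_i$ has $M(t_i)\le q+44\delta/t_0$. Use its profile.
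- **(T4)** Suppose $t_0<5\eta$, and put $t_i=t_0$. Use $\lfloor M+\frac12+\lambda^2\delta g\rfloor+1$, capped for $s>t_0/2$ at $\lfloor M(\min(s,t_0))-8\lambda^2\delta/t_0\rfloor+1$.

To bound the length in (T4), note that $\lfloor M+\frac12+y\rfloor\le A+2(M-A)_++2y$ for $y\ge0$. By (2), $\int(c-1-M)_+\le3\lambda^2\delta$. On $(t_0/2,t_0]$, the integral of $c-1-M$ is at most $-4\lambda^2\delta$. So the length is at most $2-\delta$.

The *residents* $R_i$ of a critical machine are the non-huge jobs of size at least $t_i$. Put $k_i=x_i(R_i)=M(t_i)-\beta_i$. Then
$$k_i\ge2.29,\qquad\text{and}\qquad k_i\ge\lambda^{13}/500\ \text{ in type (T4)}. \tag{3}$$
Wherever the cap of a critical machine applies, the bound on $1/t_0$ gives
$$\text{cap}\ \ge\ M(\min(s,t_i))-\varepsilon k_i/2,\qquad g(s)\le70k_i. \tag{4}$$
Thus its open profile is at least $(1-\varepsilon)M$. The profiles of loose and open light machines are at least $M$.

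Finally, let $c$ be the open profile of a tight machine. Its closed profile is $\max\{c,\lfloor M+\eta g/2\rfloor+1\}$ on $(0,1-\eta]$, and 0 above. In all four types $\int(c-1-M)_+\le\eta^2$, so the closed profile has length at most $2-\eta/2+\eta^2$. We have proved the following.

**Lemma 2.1.** *Every profile defined above has length at most $2-\delta$.*

### 2.3. Surplus

Give machine $i$ one of its profiles $c$. Let $S$ be a set of jobs whose smallest size on $i$ is $s=s_i$, and suppose $c(s)\ge1$. Call $i$ *binding* if it is open and its cap strictly lowers $c(s)$. Define its *surplus* by
$$w_i=c(s)-x_i(S)+\begin{cases}\varepsilon k_i&\text{if $i$ is critical and binding,}\\0&\text{otherwise.}\end{cases}$$
Its *level* $\ell_i$ is $s$ if $i$ is loose, $\min(s,t_i)$ if $i$ is binding, and $\min(s,3/4)$ otherwise.

**Lemma 2.2.** *We have $w_i\ge x_i(\{j\notin S:p_{ij}\ge\ell_i\})$. In addition, the following bounds hold.*

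| Machine | Lower bound on $w_i$ |
|---|---|
| loose, with $s\le b_i$ | $\tau g(s)$ |
| closed | $\eta g(s)/2$ |
| open (T1) or (T3), not binding | $\eta^2g(s)/4$ |
| open (T2) | $\tau+\delta g(s)$ |
| open (T4), not binding | $1/2$ |
| open light | $d_i$ |
| critical | $\lambda^2\delta g(s)$ |

*Proof:* The mass in the first claim equals $M(\ell_i)-x_i(S)$. If $i$ is tight and $s>3/4$, all claims follow from $c(s)\ge1$ and $M(3/4)\le8\tau$. In the other non-binding cases they follow from the definition of $c$ and $\lfloor y\rfloor+1>y$. A binding light machine has $c(s)\ge M(t_i)+d_i$. For a binding critical machine, use (4). ∎

In particular, a non-binding tight machine has $w_i\ge\tau$. For a critical machine,
$$x_i(S)\le\frac{3w_i}{\lambda\delta},\qquad\text{and}\qquad w_i\ge\lambda^{-29}/12\ \text{ unless $i$ is binding}. \tag{5}$$

## 3. Linear Programming Formulation

### 3.1. Ports and paths

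A *port* $P$ is a place where an arriving job displaces another job. It accepts certain jobs and has a capacity vector $x^P$.

- A light machine has one port, for its huge jobs, with $x^P_j=x_{ij}$.
- A loose machine with $b_i=1/2$ has one port, for jobs larger than $1/2$, with $x^P_j=x_{ij}$.
- A loose machine with $b_i=1/3$ has two ports. The first accepts jobs larger than $1/3$, with $x^P_j=x_{ij}-x'_{ij}$. The second accepts sizes in $(1/3,1/2]$, with $x^P_j=x'_{ij}$.

Complete each $x^P$ to a probability vector $a^P$. To do so, use the remaining mass of $x_i$ in order of decreasing size, and then a dummy job $\bot$.

For $S$ as in Section 2.3, call the ports of a machine that is not closed *inside*, except that a second port is inside only if $s\le1/2$.

**Lemma 3.1.** *Each of the following is at most $w_i$:*

*(a) the sum of $a^P_j$ over the inside ports $P$ of $i$ and all $j\notin S$, including $\bot$;*

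*(b) the sum of $x^P_j$ over the same pairs, plus the $x_i$-mass of jobs $j\notin S$ of size at least $\ell_i$ that no port of $i$ accepts.*

*Proof:* Suppose $i$ is loose and $s>b_i$. Then $c(s)$ is the number of inside ports, so the sum in (a) equals $w_i$, and (b) follows from $x^P\le a^P$.

In all other cases, (b) involves only jobs of size at least $\ell_i$, and Lemma 2.2 applies. For (a), we may assume that all $q$ ports of $i$ are inside. Together they hold the $q$ largest units of $x_i$, padded with $\bot$. If $M(s)\ge q$, apply Lemma 2.2. Otherwise the sum is $q-x_i(S)\le w_i$. ∎

A *path* starts at a job. It alternates between *forward arcs*, from a job to a port that accepts it, and *backward arcs* $e=(P,j)$ with $a_e:=a^P_j>0$. It uses no light machine's port twice. It ends in one of four ways.

- It reaches $\bot$.
- It is *long*: it must stop at the job following its $L$-th light port.
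- It is *absorbed* at $i$ by a final forward arc $(j,i)$. Here $i$ is loose and $p_{ij}\le b_i$, or $i$ is tight and $j$ is not huge. The *size* of the absorption is $p_{ij}$.
- It *opens* a critical machine $u$ by a final forward arc $(j,u)$, with $j$ huge on $u$.

*Words* record chains of paths. A single critical machine is a word of depth 1. A word *sits on* its last letter $u$, and its paths are those starting in $R_u$. Suppose that $v$ has depth less than $D$, and that a path of $v$ passes the light machines $i_1,\dots,i_r$ and opens $u'$. This path *leads to* the word $v\,i_1\cdots i_r\,u'$, whose depth is one larger. We write $v'\succeq v$ if the word $v$ is a prefix of $v'$.

We always regard a path together with its word. The machines *behind* it are the letters of its word and the light machines whose ports it passes. There are at most $DL$ of them. An absorption at one of these machines is a *return*. We forbid returns of size greater than $\eta$.

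### 3.2. The LP

Let $z$ be another vector with the same coordinates as $x$. The system $\mathrm{LP}(x,z)$ asks for a weight $y_v\ge0$ and a measure $F_v$ on the paths of $v$, for every word $v$. Write $F=\sum_vF_v$ and $F_{\succeq v}=\sum_{v'\succeq v}F_{v'}$. Uses of arcs are counted with multiplicity.

- **(L1)** For a word $u$ of depth 1, $y_u$ is $\rho$ times the $z$-mass of huge jobs on $u$. For a deeper word $v'$, $y_{v'}$ is $\rho$ times the mass of paths leading to $v'$. If $v$ sits on $u$, then $F_v$ starts with mass $y_vx_{uj}$ at each $j\in R_u$.
- **(L2)** $F$ puts at most $\frac9{11}z^P_j$ on a forward arc $(j,P)$, and at most $\frac9{11}z_{ij}$ on a final arc $(j,i)$.
- **(L3)** $F_{\succeq v}$ puts at most $2y_va_e$ on each backward arc $e$, and at most $2y_v$ on the paths opening any given machine. At each machine it absorbs total size at most $2y_v$, of which returns make up at most $2\eta y_v$.

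For fixed $x$, these constraints are linear in $z$, $y$ and the $F_v$.

**Lemma 3.2.** *If $z$ is the vector of a feasible schedule, then $\mathrm{LP}(x,z)$ is feasible.*

*Proof:* The schedule prescribes one forward arc for each job. For every critical $u$ that has a huge job in the schedule, start mass $x_{uj}$ at each $j\in R_u$. Follow prescribed forward arcs, and leave each port $P$ according to $a^P$.

The mass starting at $j$, plus $\sum_Pa^P_j$, is at most $\sum_ix_{ij}=1$. Each port is fed by at most one job. By induction on the number of steps, the total mass of visits to any job is at most 1. So the walks terminate. Erase their loops, and stop each one after its $L$-th light port. Let $f_u$ be the resulting measure on the paths from $u$, and let $f=\sum_uf_u$.

The measure $f$ puts at most 1 on each prescribed forward arc, nothing on other forward arcs, and at most $a_e$ on a backward arc $e$. It absorbs total size at most 1 at each machine, and at most $\eta$ at a machine that has a huge job.

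Define $y$ by (L1), with $F_v=y_vf_u$ when $v$ sits on $u$. Each machine is opened by $f$ with mass at most 1. By induction, the words that extend $v$ by $r$ levels and sit on a given machine have total weight at most $\rho^ry_v$. The same holds for all words of depth $r$, with the bound $\rho^r$. Ignoring the words attached to paths, we get $F_{\succeq v}\le y_vf/(1-\rho)$ and $F\le\rho f/(1-\rho)=\frac9{11}f$. Every machine behind a path of positive mass has a huge job, so the conditions on returns hold too. ∎

**Lemma 3.3.** *In time $N^{O(DL)}$ times a polynomial in the input length, we can either certify that no feasible schedule exists, or find $x$ satisfying (1) and a solution of $\mathrm{LP}(x,x)$.*

*Proof:* For each word and each sequence of light ports, represent the paths as a flow in a layered graph. The LP then has size $N^{O(DL)}$, and flow decomposition recovers the paths.

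Run the ellipsoid method on the convex hull of feasible schedules. Given a separation oracle for a polytope with 0/1 vertices, it finds a point or certifies emptiness in oracle-polynomial time [10]. On a query $x$, first test (1), and then test $\mathrm{LP}(x,x)$. If the latter is infeasible, Farkas' lemma gives an inequality that $x$ violates and that holds for every $z$ with $\mathrm{LP}(x,z)$ feasible. By Lemma 3.2, it is valid for the hull. Stop at the first point that passes both tests. ∎

Fix such a solution and delete the words of weight zero. By (L1) and (L2),
$$\sum_{v\text{ sits on }u}y_v\le\beta_u. \tag{6}$$

## 4. The Rounding Scheme

### 4.1. Safe and risky ends

While the uncut paths using some backward arc $e$ have $F$-mass greater than $\psi a_e$, *cut* all of them immediately after their first use of $e$. A cut path keeps its mass but leads to no word. The weights $y_v$ do not change. From now on, all measures refer to the paths after cutting. For each $e$, the uncut paths using $e$ have mass at most $\psi a_e$. If any paths were cut at $e$, they have mass at least $\psi a_e$.

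Let $\Phi_i(s)$ be the $F$-mass of absorptions at $i$ of size at least $s$. Let $\Phi^v_i(s)$ be the same quantity for $F_{\succeq v}/y_v$. An absorption of size $p$ at $i$ is *busy* if $\Phi^v_i(p)\le\Phi_i(p)/\psi$ for every prefix $v$ of its word. Otherwise it is *sparse*.

Consider a path that does not open a machine. Its end is *risky* if all of the following hold:

- it is a sparse absorption at a tight machine $i$;
- it is not a return;
- its size exceeds $t_i$, if $i$ has type (T1) or (T3).

Every other such end is *safe*.

A *route* starts at a critical machine $u$, with mass $\beta_u$. At a word $v$ it chooses a path with probability proportional to $F_v$. It continues if that path leads to a word. Thus it has a safe or risky end, unless it *overruns* by opening a machine from depth $D$.

**Lemma 4.1.** *(a) Routes reach $v$ with mass at most $y_v/\rho$, and use each path with mass at most its $F$-mass. They overrun with mass at most $1/N$.*

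*(b) For every machine $i$, routes end in a sparse absorption at $i$ with mass $O(\lambda\psi)$. The sparse absorptions at $i$ of size at least $s$ have $F$-mass $O(\lambda\psi/s)$. The returns among them have $F$-mass $O(\lambda\psi\eta/s)$.*

*Proof:* (a) If $v$ sits on $u$, then $F_v$ has total mass $y_vk_u$, and $\rho k_u\ge1.03$. Induction gives the first claim, and shows that a path at depth $r$ is used with at most $1.03^{-r}$ times its $F$-mass. By (6), $F$ has total mass at most $n$. The choice of $D$ gives the last claim.

(b) The sizes $p$ with $\Phi_i(p)\le\psi$ account for mass at most $\psi$. Split the other sizes into $O(\lambda)$ groups, within each of which $\Phi_i$ varies by a factor of at most 2. Let $p_0$ be the smallest size in a group. Every sparse absorption in the group has a prefix $v$ with $\Phi^v_i(p_0)>\Phi_i(p_0)/(2\psi)$. The minimal such words have disjoint sets of extensions, so their total weight is at most $2\psi$.

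Hence, apart from mass $\psi$, all sparse absorptions at $i$ extend words of total weight $O(\lambda\psi)$. Apply (a) and (L3) to these words. For returns we may assume $s\le\eta$. ∎

### 4.2. Algorithm

1. Find $x$ and a solution of $\mathrm{LP}(x,x)$. Cut and classify the paths as above.

2. Put each tight machine in a set $K$, independently with probability $\eta$.

3. Define values $h_1(v)$ and $h_2(v)$, starting from the deepest words. For $X\in\{1,2\}$, a path leading to $v'$ has *payoff* $h_X(v')$. For $X=1$, a path with a safe end has payoff 1. For $X=2$, a path has payoff 1 if it has a risky end at a machine of $K$ and no machine behind it lies in $K$. All other payoffs are 0. Let $h_X(v)$ be the average payoff under $F_v$, replaced by 0 if it is below $\theta_X$. Here $\theta_1=\lambda^{-2}$ and $\theta_2=\eta\lambda^{-2}$.

4. For $X=1,2$, run an independent branching process on the words with $h_X>0$. Create a Poisson number of *copies*, with mean $\Lambda y_u$, of each such word $u$ of depth 1. Each copy of $v$ has a Poisson number of children that are copies of $v'$, with mean $\rho F_v(\text{paths leading to }v')/y_v$.

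5. Open a tight machine if it is not in $K$, and it either is light or has a copy sitting on it. Close all other tight machines.

6. Compute a maximum matching of jobs to slots in which they fit.

Property (P1) follows from Lemma 2.1. Process 1 is independent of $K$, and no copy of process 2 sits on a machine of $K$. By induction on depth,
$$h_X(u)\ \ge\ \Pr[\text{the last path of a route from $u$ has payoff }1]-D\theta_X. \tag{7}$$

## 5. Analysis

We now prove (P2). Lemmas 5.1, 5.4 and 5.6 each discard an event of probability $o(1)$, and we then work outside that event.

### 5.1. Loads

In either process, each copy of $v$ puts the *load* $F_v/y_v$ on the paths of $v$.

**Lemma 5.1.** *With probability $1-o(1)$, the following hold in both processes, for all machines $i$, backward arcs $e$ and job sizes $s$.*

*(a) Only $O(\lambda^3)$ copies sit on $i$.*

*(b) The paths using $e$ have load at most $1.01\Lambda$ times their $F$-mass, plus $2\lambda^3a_e$. The same holds for the paths cut at $e$. The uncut paths using $e$ have load $O(\lambda^4a_e)$.*

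*(c) The busy absorptions at $i$ of size at least $s$ have load at most $1.01\Lambda$ times their $F$-mass, plus $\Lambda\Phi_i(s)/\lambda$.*

*(d) The sparse absorptions at $i$ of size at least $s$ have load $O(\lambda^6g(s))$. The returns among them have load $O(\lambda^6\eta g(s))$.*

*Proof:* Suppose numbers $r_v\ge0$ satisfy $\sum_{v'\succeq v}y_{v'}r_{v'}\le by_v$ for all $v$. We claim that, except with probability $e^{-\Omega(\lambda^2)}$,
$$\sum_{\text{copies}}r_v\le1.01\Lambda\sum_vy_vr_v+\lambda^3b. \tag{8}$$
The mean number of $v'$-children of a copy of $v$ is at most $y_{v'}/y_v$. So the sum over a copy of $v$ and its descendants has mean $\mu_v\le b$. Put $\alpha=1/(200D)$ and $\theta=\alpha/(2b)$. Let $\phi_v$ be the logarithm of the moment generating function of this sum at $\theta$. Then
$$\phi_v=\theta r_v+\sum_{v'}(\text{mean number of $v'$-children})\,(e^{\phi_{v'}}-1).$$
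We have $e^\phi-1\le(1+\alpha)\phi$ for $0\le\phi\le\alpha$. Induction from depth $D$ gives $\phi_v\le(1+\alpha)^{D-\mathrm{depth}(v)}\theta\mu_v\le\alpha$. One more step for the roots, followed by Markov's inequality, proves (8).

For (a), take $b=2$ and use (2) and (6). For the other parts, let $r_v$ be the $F_v/y_v$-mass of the paths in question. Take $b=2a_e$ for (b). For (d), take $b=2/s$ or $b=2\eta/s$, and use Lemma 4.1(b).

For (c), take $b=\Phi_i(s)/\psi$. To check this choice, let $p\ge s$ be the smallest size of a busy absorption at $i$ whose word extends $v$. Then $\Phi^v_i(p)\le\Phi_i(p)/\psi\le b$.

There are only $N^{O(1)}$ applications of (8). ∎

### 5.2. Violating sets

Let $S$ be a set of jobs. A tight machine is *pending* if some job of $S$ is huge on it. A critical machine $u$ is *crowded* if $k_u\ge\lambda^{31}$ and $x_u(R_u\cap S)\ge k_u/2$. The *active* copies form the smallest family containing

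- the copies of depth 1 on pending machines;
- the children of active copies that sit on pending machines;
- all copies on crowded machines.

Let $\Gamma(S)$ be the set of slots in which some job of $S$ fits, where we ignore huge jobs on critical machines that have no active copy. The map $\Gamma$ is monotone, and $\Gamma(S)$ is contained in the neighborhood of $S$. If Step 6 leaves a job unmatched, Hall's theorem gives a set with $|\Gamma(S)|<|S|$. **Fix an inclusion-minimal such $S$.** We will derive a contradiction.

A machine is *touched* if it has a slot in $\Gamma(S)$. It then has exactly $c_i(s_i)$ such slots, and the notions of Section 2.3 apply to it. Define
$$W=\sum_{\text{touched}}w_i,\qquad B=\sum_{\substack{\text{pending}\\\text{critical}}}\beta_i,\qquad B'=\sum_{\substack{\text{pending, closed,}\\\text{light}}}\beta_i,\qquad E=\varepsilon\sum_{\substack{\text{binding}\\\text{critical}}}k_i,$$
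and put $Z=B+B'+E$. The untouched machines carry $x$-mass at most $B+B'$ of $S$. Since $|S|=\sum_ix_i(S)$, we get
$$W+1\le Z. \tag{9}$$
We will show that $B'+E=o(Z)$ and $B\le(0.83+o(1))Z$.

An *exit* is a backward arc from an inside port to a job outside $S$ or to $\bot$. An absorption at $i$ is *inside* if $i$ is touched and its size is at least $\ell_i$. Let $U$ be the total $F$-mass on exits, plus that of the paths cut at a job of $S$, plus that of the inside absorptions.

**Lemma 5.2.** $U\le\frac9{11}W+B'+o(Z)$.

*Proof:* Regard the jobs of $S$, the inside ports and the inside absorptions as one region. A path contributes to $U$ at most once for each time it starts in the region or enters it.

By (6), (2) and (5), the mass starting in $S$ is at most $\sum_u\beta_ux_u(R_u\cap S)=O(W/\lambda)$. By (L2) and Lemma 3.1(b), forward arcs carry mass at most $\frac9{11}W$ into the region.

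A backward arc can enter the region only from the port of a closed light machine $i$, and this port carries mass at most $\beta_i$. Either $i$ is pending and is counted in $B'$, or it is touched and $\beta_i\le8\tau=o(w_i)$. ∎

### 5.3. A short description of $S$

Before any random choice is made, consider the slots obtained by opening all tight machines. Scale $x$ by $1-\varepsilon$ on the critical machines. The profiles dominate the scaled functions $M_i$, so the scaled vector is induced by a fractional matching of jobs to these slots. Write it as a convex combination of $N^{O(1)}$ *reference matchings*. On a closed machine, identify the $r$-th largest open slot with the $r$-th largest closed slot.

Given a reference matching, a *seed* is a job of $S$ that is not matched into $\Gamma(S)$. An *exception* is a job outside $S$ that is matched into $\Gamma(S)$.

**Lemma 5.3.** *Some reference matching has $O(\lambda^3Z)$ seeds and exceptions. Moreover, $S$ is the smallest set $S'$ that contains the seeds and every job, other than an exception, that is matched into $\Gamma(S')$.*

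*Proof:* A seed is unmatched, or is matched to an untouched machine. By (5), the average number of seeds is at most
$$B+B'+\varepsilon\sum_{\text{touched critical}}x_i(S)=O(\lambda^3Z).$$
Choose a matching whose number $\sigma$ of seeds is at most this average. Exactly $|S|-\sigma$ slots of $\Gamma(S)$ are matched to jobs of $S$, so fewer than $\sigma$ are not. This bounds the number of exceptions.

Clearly $S'\subseteq S$. If a slot of $\Gamma(S')$ is matched to a job of $S$, that job lies in $S'$ and is not a seed. Fewer than $\sigma$ other slots belong to $\Gamma(S')$. Hence $|\Gamma(S')|<|S'|$, and minimality gives $S'=S$. ∎

The *basic code* of $S$ names this matching, the seeds, the exceptions and the touched closed machines. There are $O(\lambda W/\eta)$ such machines, so the code has $O(\lambda^{16}Z)$ bits.

We use codes as follows. A *decoder* builds $S'$ one job at a time, and inspects a random variable only when it needs it. For a fixed bit string, the variables inspected so far determine the next one to inspect. So martingale inequalities apply, whether or not the string is a true code. For a string of length $\zeta\ge\lambda$, we allow failure probability $O(e^{-2\zeta})$. The sum over all strings is $o(1)$. Thus the inequalities hold for the true code as well.

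### 5.4. Following the branching processes

An active copy is *full* if its machine is binding. For process $X$, let $n_X$ count the active copies that are not full, and put
$$G_X=\sum_{\text{full copies}}k_uh_X(v),\qquad H_X=\sum_{u\text{ pending critical}}\beta_uh_X(u).$$
In the first sum, $v$ is the word of the copy and $u$ is its machine. A path is *lost* if it has positive payoff and does not lead to a word on a pending machine. Let $\mathrm{Lost}_X$ be the load that full copies put on lost paths.

**Lemma 5.4.** *With probability $1-o(1)$, for every choice of $S$ and for $X=1,2$,*
$$0.01\,G_X+\Lambda H_X\le\mathrm{Lost}_X+3n_X+O(\lambda^{46}Z).$$

*Proof:* Condition on $K$ and on the other process. Name each potential copy by its word and by its index among siblings at each depth. Attach independent offspring variables to all names.

Extend the basic code by the names of the copies on crowded machines. By Lemma 5.1(a), each takes $O(DL\lambda)=O(\lambda^{14})$ bits. A full one contributes at least $\lambda^{31}\theta_2=\lambda^{15}$ to $G_X$. Crowded machines are touched, so by (5) there are $O(\lambda^{32}W)$ others. The code therefore has length $\zeta=o(G_X)+O(\lambda^{46}Z)$.

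The decoder declares the listed copies active. It inspects the number of root copies on $u$ when $u$ becomes pending. It inspects the number of $v'$-children of an active copy once the machine of $v'$ is pending. By Lemma 5.3, it recovers $S$ and its active copies.

Let $Y$ be the load that active copies put on paths leading to words on pending machines, weighted by payoff. Weight each inspected Poisson variable by the value $h_X\in[0,1]$ of the word it counts. The weighted means sum to $\rho(\Lambda H_X+Y)$.

For a Poisson variable $\xi$ with mean $\mu$, and $h\in[0,1]$, we have $\mathbf E\,e^{-0.01h(\xi-0.995\mu)}\le1$. The resulting supermartingale gives
$$\Lambda H_X+Y\le2.24\sum_{\text{active copies}}h_X(v)+O(\zeta)\le0.98\,G_X+3n_X+O(\zeta),$$
where the second step uses $k_u\ge2.29$. By the definition of $h_X$, we also have $G_X\le\mathrm{Lost}_X+Y$. Add the two inequalities. ∎

Every lost path falls into at least one of four classes.

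1. It starts outside $S$. By Lemmas 2.2 and 5.1(a), full copies put load $O(\lambda^3W)$ on such paths.
2. It enters the port of a pending closed light machine.
3. It uses an exit. By Lemma 3.1(a), the values $a_e$ of all exits sum to at most $W$.
4. All its jobs lie in $S$, all its ports are inside, and it is cut, long or absorbed.

**Lemma 5.5.** *We have $G_2+\Lambda H_2=O(\lambda^{46}Z)$, and process 2 has $O(\lambda^{62}Z)$ active copies.*

*Proof:* In process 2, a path with positive payoff is uncut and avoids class 2. Class 3 has load $O(\lambda^4W)$ by Lemma 5.1(b). Class 4 consists of sparse absorptions at touched closed machines. By Lemmas 5.1(d) and 2.2, its load is $O(\lambda^6W/\eta)$.

The machine of an active copy is open and touched, so $n_2=O(\lambda^{32}W)$ by (5). Now apply Lemma 5.4. The number of active copies is at most $G_2/\theta_2+n_2$. ∎

### 5.5. The independent closures

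Call a machine *queried* if it is light and pending, or if an active copy of process 1 sits on it. A queried machine outside $K$ is open and touched. Let $n_{\rm in}$ and $n_{\rm out}$ count the queried critical machines inside and outside $K$.

A route from a pending critical machine is *free* if

- its end is risky;
- no queried machine of $K$ is behind its last path;
- it is not absorbed at a queried machine outside $K$.

**Lemma 5.6.** *With probability $1-o(1)$, for every choice of $S$:*

*(a) the values $d_i$ of the pending closed light machines sum to $O(\eta Z)$, and so $B'=O(\eta Z)$;*

*(b) $n_{\rm in}=O(\eta n_{\rm out}+\lambda^{63}Z)$;*

*(c) only $O(\lambda^{77}Z)$ unqueried tight machines admit a non-huge job of $S$;*

*(d) the free routes have mass $o(Z)$.*

*Proof:* Condition on process 1. Extend the basic code by the machines that have an active copy of process 2; these are all open. By Lemma 5.5, the code has length $\zeta=O(\lambda^{63}Z)$. The decoder recovers $S$ while inspecting membership in $K$ for exactly the queried machines.

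For weights in $[0,1]$, the exponential supermartingale bounds the queried weight in $K$ by $2\eta$ times the total queried weight, plus $2\zeta$. The weights $d_i/\tau$ on light machines give (a), because the open ones have $w_i\ge d_i$ and $\tau\zeta=o(\eta Z)$. Unit weights on critical machines give (b).

When the decoder stops, the unqueried memberships are still independent. Suppose there are $r$ machines as in (c). By the Chernoff bound, at least $\eta r/2-O(\zeta)$ of them lie in $K$. These are closed and touched, so there are $O(\lambda W/\eta)$ of them. This proves (c).

For (d), let $B_f$ be the mass of the free routes. Given the decoder's run, each free route ends with payoff 1 for $X=2$ with probability at least $\eta(1-\eta)^{DL}\ge\eta/2$. Here we use that a risky end is not a return.

The membership of machine $i$ affects routes of mass at most $2\beta_i+O(\lambda\psi)=O(\tau)$, by (L2) and Lemma 4.1. These masses sum to at most $(DL+1)B$. McDiarmid's inequality [14] says that a function of independent variables with bounded differences $\Delta_i$ falls $t$ below its mean with probability at most $\exp(-2t^2/\sum\Delta_i^2)$. So the free routes with payoff 1 have mass at least
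$$\eta B_f/2-O\big(\sqrt{\zeta\tau DLZ}\big)=\eta B_f/2-O(\lambda^{-15}Z).$$
By (7) and Lemma 5.5, this mass is at most $H_2+D\theta_2B=o(\eta Z)$. Hence $B_f=o(Z)$. ∎

### 5.6. Completing the proof

Write $U=U_1+U_2$, where $U_2$ is the $F$-mass of the risky inside absorptions. By Lemma 5.2, $U=O(Z)$.

**Lemma 5.7.** *We have $G_1=O(\Lambda Z)$ and $H_1\le1.01\,U_1+o(Z)$.*

*Proof:* We bound $\mathrm{Lost}_1$ using Lemma 5.1. Class 1 contributes $o(\Lambda Z)$.

The port of a light machine has load at most $1.01\Lambda\beta_i+2\lambda^3=O(\lambda^3d_i/\delta)$. By Lemma 5.6(a), class 2 contributes $O(\lambda^3\eta Z/\delta)=o(\Lambda Z)$.

Next take class 3, together with the cut paths and busy absorptions of class 4. Their load is at most $1.01\Lambda U_1$ plus the additive terms of Lemma 5.1. For exits, these terms sum to at most $2\lambda^3W$. For cut paths they sum to at most $2\Lambda U/\lambda$, since the mass cut at $e$ is at least $\psi a_e$. For busy absorptions, taking $s=s_i$, they sum to at most $\Lambda U/\lambda$.

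An uncut long path of class 4 passes $L$ distinct touched open light machines. There are at most $W/\delta$ such machines, and each has uncut load $O(\lambda^4)$. So these paths contribute $O(\lambda^4W/(\delta L))=o(\Lambda Z)$.

The safe sparse absorptions of class 4 remain. Suppose one occurs at a loose machine, or at a machine of type (T1) or (T3) with size at most $t_i$. Then $w_i\ge\tau g(s_i)$. This covers all returns to such machines, because $t_i\ge\eta$. Any other safe sparse absorption is a return to a machine of type (T2) or (T4), which has $w_i\ge\delta g(s_i)$. By Lemma 5.1(d), the total is $O(\lambda^6W/\tau)=o(\Lambda Z)$.

Thus $\mathrm{Lost}_1\le1.01\Lambda U_1+o(\Lambda Z)$. By (5),
$$n_{\rm out}\le\lambda^2G_1+O(\lambda^{29}W). \tag{10}$$
Lemma 5.6(b) now gives $n_1=O(\lambda^3n_{\rm in}+\lambda^{32}W)=o(G_1)+o(\Lambda Z)$. Apply Lemma 5.4. ∎

**Lemma 5.8.** *With probability $1-o(1)$, Step 6 matches every job.*

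*Proof:* Otherwise we have a set $S$ as above. We first bound $E$, by splitting the binding critical machines into three groups.

- Those with an active copy contribute at most $\varepsilon(G_1/\theta_1+G_2/\theta_2)=O(Z/\lambda)$.
- Those with no active copy and $k_i\ge\lambda^{31}$ are not crowded. They have $w_i\ge k_i/2$, and so contribute at most $2\varepsilon W$.
- The rest are unqueried and admit a non-huge job of $S$. By Lemma 5.6(c), they contribute $O(\varepsilon\lambda^{31+77}Z)=o(Z)$.

Hence $E=o(Z)$. We also know that $B'=o(Z)$.

Now consider the routes from pending critical machines. Their total mass is $B$. The overruns have mass $o(Z)$, since $Z\ge1$. By (7) and Lemma 5.7, the routes with a safe end have mass at most $1.01U_1+o(Z)$. The free routes have mass $o(Z)$.

The routes with a queried machine of $K$ behind their last path have mass at most $2(B'+54\delta n_{\rm in})$. By Lemma 5.6(b), (10) and Lemma 5.7, this is $o(Z)$.

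Every remaining route has a risky end at a queried machine $i\notin K$. Each such machine receives mass $O(\lambda\psi)$, by Lemma 4.1(b). There are three cases.

- Machine $i$ is not binding. Then $w_i\ge\tau$, so these machines receive mass $O(\lambda\psi W/\tau)=o(Z)$.
- Machine $i$ is binding and of type (T4). It has a full copy of process 1. By (3), there are $O(\lambda^{-11}G_1)$ such machines, and they receive mass $O(\lambda^{-6}Z)$.
- Machine $i$ is binding and of type (T1) or (T3). Then $\ell_i=t_i$, so every risky absorption at $i$ is inside. By Lemma 4.1(a), these routes have mass at most $U_2$.

Adding up, and using Lemma 5.2 and (9),
$$Z=B+o(Z)\le1.01\,U+o(Z)\le\Big(1.01\cdot\frac9{11}+o(1)\Big)Z .$$
This is impossible for large $N$. ∎

**Theorem 5.9.** *There is a randomized algorithm for makespan minimization on unrelated machines that always schedules all jobs, with makespan at most $2-(\log_2N)^{-121}$ times the optimum, where $N=n+m$. Its expected running time is $N^{O(\log^{13}N)}$ times a polynomial in the input length.*

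*Proof:* If $N$ is below an absolute constant, use exhaustive search. An optimum of zero is recognized directly. Otherwise, use bisection with Lemma 3.3 to find an integer $T$ for which Step 1 succeeds and $T-1$ is certified to be too small. Then $T$ is at most the optimum.

Repeat Steps 2–6 until all jobs are matched. It suffices to sample the processes to within total variation distance $1/N$. By Lemma 5.8, the expected number of repetitions is $O(1)$. By Lemma 2.1, the makespan is at most
$$(2-\delta)(1+2/N^2)\,T\le\big(2-(\log_2N)^{-121}\big)\,T .$$
The running time follows from $DL=O(\log^{13}N)$. ∎
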